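\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}

\title{Learning Quickly in Las Vegas: Nearly Tight State Bounds\\ for Finite Automata Playing Bernoulli Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computationally bounded gambler can be modeled as a probabilistic finite automaton (PFA) playing a $K$-armed bandit. Liu and Halpern proposed two such automata, an \emph{elimination tournament} and an \emph{aspiration-level protocol}, and found by simulation that both learn quickly with fairly few states. We show that, suitably refined, one of the two is always nearly optimal. We consider 0/1 rewards and PFAs that have no clock and whose state determines the arm played. Suppose that such a PFA must match the usual gap-dependent regret bound up to polylogarithmic factors, with an additional loss of $\eps$ per step. Then $\min(K^2/\eps,\,K/\eps^2)$ states are necessary and sufficient, up to factors polylogarithmic in $K/\eps$. By contrast, $O(K\log K/\eps)$ states suffice if only the limit matters. We also show that the optimal worst-case regret over $N\ge K$ steps with $S\ge K^{8/3}N^{1/3}$ states is $\sqrt{KN}+K^2N/S$, up to polylogarithmic factors. The main tool is an inequality that limits how far a Markov chain can share its states among different estimation tasks.
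\end{abstract}

\section{INTRODUCTION}

One way to explain apparently irrational behavior is to suppose that people do as well as their limited memory allows. An explanation of this kind has two parts. We must exhibit a simple automaton that performs well and behaves as people do. We must also show that no automaton does substantially better, since otherwise the behavior may just reflect the modeler's choice of automaton.

Liu and Halpern (2020) carried out the first part for multi-armed bandits (MABs). They looked for probabilistic finite automata (PFAs) that use few states, converge quickly, and rely on heuristics that people use. They proposed two. The \emph{elimination tournament} compares a current favorite with one challenger after another. The \emph{aspiration-level protocol}, inspired by Simon's (1956) notion of satisficing, compares one arm at a time with a target, and lowers the target when no arm meets it. Suppose that there are $K$ arms and that we want to tell apart success probabilities that differ by $\eps$. A comparison then takes a counter with about $1/\eps$ values. The tournament stores two arms and a counter, for about $K^2/\eps$ states. The aspiration-level protocol stores one arm, a target, and a counter, for about $K/\eps^2$ states. Liu and Halpern evaluated the protocols by simulation. Their lower bound says only that no PFA is exactly optimal.

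In this paper we carry out the second part. At first sight, both protocols seem wasteful. As we observe below, a version of an old rule of Robbins (1956) stores just one arm and a counter, and has average regret $\eps$ in the limit. But that rule can take exponentially long to approach its limit. So we ask how many states it takes to learn \emph{quickly}. We require the PFA to match, up to polylogarithmic factors and a loss of $\eps$ per step, the gap-dependent regret that algorithms with unlimited memory achieve. Throughout, rewards are 0 or 1, the PFA has no clock, and its state determines the arm it plays. Our main result is that the number of states needed is
\[
\min\left(K^2/\eps,\ K/\eps^2\right),
\]
up to factors polylogarithmic in $K/\eps$. When $K\le 1/\eps$, a version of the tournament is nearly optimal. When $K\ge 1/\eps$, a version of the aspiration-level protocol is. No third design does substantially better for any choice of $K$ and $\eps$.

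The reason can be seen in a casino that has two good machines, of nearly equal quality, and $K-2$ machines that never pay. To compare the good machines, the gambler must go back and forth between them. If she remembers where one of them is while she plays the other, she needs a counter for each pair of machines. If she forgets, she must search for it again, and each search costs about $K$ in regret. When she can afford only a few searches, she has to carry a precise estimate from one machine to the other, and forming that estimate takes about $1/\eps^2$ states per machine. The difficulty is to rule out everything in between. She might remember part of the other machine's location, or use the same states to form estimates for many different comparisons. Moreover, the role of a state can depend on the unknown probabilities. We handle this with an inequality, Lemma~\ref{lem:share}, which says that states can be shared among comparisons only by forgetting which comparison is under way.

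We also consider the weaker requirement of good worst-case regret over $N$ steps. We show that with $S\ge K^{8/3}N^{1/3}$ states, the optimal regret is $\sqrt{KN}+K^2N/S$ up to polylogarithmic factors, and the tournament attains it. If $N\ge K^7$, then nearly minimax regret takes about $K^{3/2}\sqrt N$ states.

Finite-memory bandits have a long history. Cover and Hellman (1970) found the optimal limiting performance for two arms whose distributions are known up to their order, building on their work on hypothesis testing (Hellman and Cover 1970). Leighton and Rivest (1986) used the Markov chain tree theorem to show that estimating the bias of a coin to within $\eps$ takes $\Theta(1/\eps^2)$ states. Their method is the starting point for our lower bounds. These results concern the limit, and much less is known when the number of samples is also restricted; see Berg, Ordentlich, and Shayevitz (2023). More recently, Liau et al.\ (2018) obtained near-optimal regret with a constant number of machine words. That shows that polynomially many states suffice, but it does not say which polynomial. Recent lower bounds on memory impose further restrictions, such as a limited number of passes over the arms (Agarwal, Khanna, and Patil 2022) or of batches (Huang et al.\ 2026). We impose no such restriction. We know of no earlier lower bound for PFAs that is quadratic in the number of arms, or that shows either protocol to be optimal.

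\section{MULTI-ARMED BANDITS AND FAST AUTOMATA}

In this section, we describe the model, say what it means to learn quickly, and state our results. We write $c$ and $C$ for positive absolute constants, which may change from line to line. Logarithms are natural unless a base is shown.

\subsection{THE MODEL}

An MAB with $K\ge2$ arms is a tuple $B=(\mu_1,\ldots,\mu_K)\in[0,1]^K$. Each pull of arm $k$ independently gives reward 1 with probability $\mu_k$, and 0 otherwise. Let $k^*$ be a best arm, let $\mu^*=\mu_{k^*}$, and let $\Delta_k=\mu^*-\mu_k$ be the \emph{gap} of arm $k$.

A PFA $M$ has a finite set $Q$ of states, a (possibly random) initial state, an action function $\gamma:Q\to\{1,\ldots,K\}$, and a transition function $\delta$ from $Q\times\{0,1\}$ to distributions on $Q$. In state $q$ it pulls arm $\gamma(q)$, sees the reward $o$, and moves to a state drawn from $\delta(q,o)$. Its regret $\Reg(M,B,N)$ is the expected sum of the gaps of its first $N$ pulls.

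Taking $\gamma$ to be deterministic follows Cover and Hellman (1970), and covers both protocols of Liu and Halpern. Their general definition also allows $\gamma$ to be random. Such an automaton is simulated by one of ours whose states are the pairs $(q,k)$ such that $q$ plays $k$ with positive probability. In that case, our lower bounds apply to the number of these pairs.

\subsection{LEARNING QUICKLY}

If only the limit matters, few states are needed. Consider the following simplification of Robbins's (1956) rule: move cyclically to the next arm after $m$ consecutive failures. It has $Km$ states. If $\mu^*=1$, it eventually stays on a best arm. Otherwise, a visit to arm $k$ has expected length $\sum_{t=1}^m(1-\mu_k)^{-t}$. The terms with $t>m/2$ make up at least half of this sum, and $1-\mu^*\le e^{-\Delta_k}(1-\mu_k)$. So the limiting share of arm $k$ is at most $2e^{-\Delta_km/2}$. With $m=\lceil(4/\eps)\log(2K)\rceil$, each arm with gap above $\eps/2$ contributes at most $\eps/(2K)$ to the limiting average regret, which is therefore at most $\eps$.

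The expected length of a single visit, however, can be exponential in $1/\eps$. To exclude this, let
\[
H_\eps(B)=\sum_{k\ne k^*}\frac{1}{\max(\Delta_k,\eps)}.
\]

\begin{definition}
A PFA $M$ is \emph{$(\eps,\rho)$-fast} if $\Reg(M,B,N)\le\eps N+\rho H_\eps(B)$ for all $K$-armed MABs $B$ and all $N$.
\end{definition}

This is the standard form of a gap-dependent regret bound. The UCB algorithm, which has unlimited memory, satisfies it with $\rho$ replaced by $C\log(2N)$ (Auer, Cesa-Bianchi, and Fischer 2002). The dependence on the gaps is that of the lower bound of Lai and Robbins (1985). A term like $\eps N$ is needed because every PFA has linear regret on some MAB (Liu and Halpern 2020).

\subsection{HOW MANY STATES ARE NEEDED}

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $0<\eps\le1/64$, and let $S^*=\min(K^2/\eps,\,K/\eps^2)$.
\begin{itemize}
\item[(a)] For all $\rho\ge1$, every $(\eps,\rho)$-fast PFA has at least $c\,S^*/(\rho\log^3K)$ states.
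\item[(b)] There is an $(\eps,\,C\log^3(K/\eps))$-fast PFA with at most $C\,S^*\log(K/\eps)$ states.
\end{itemize}
\end{theorem}

Thus, up to logarithmic factors, speed multiplies the number of states by at least $\min(K,1/\eps)$.

For the second result, let $\Reg^*(K,S,N)$ be the infimum of $\sup_B\Reg(M,B,N)$ over PFAs $M$ with at most $S$ states. The PFA may be designed with $N$ in mind.

\begin{theorem}\label{thm:minimax}
If $N\ge\max(K,3)$, then
\[
c\sqrt{KN}+\frac{c}{\log^2N}\min\Bigl\{N,\ \frac{K^2N}{S},\ \Bigl(\frac KS\Bigr)^{2/5}N^{4/5}\Bigr\}
\ \le\ \Reg^*(K,S,N)\ \le\ C\log^3N\Bigl(\sqrt{KN}+\frac{K^2N}{S}\Bigr).
\]
Consequently, up to factors polylogarithmic in $N$:
\begin{itemize}
\item[(a)] if $S\ge K^{8/3}N^{1/3}$, then $\Reg^*(K,S,N)$ is $\sqrt{KN}+K^2N/S$;
\item[(b)] if $N\ge K^7$, then $K^{3/2}\sqrt N$ states are necessary and sufficient for regret $\sqrt{KN}$.
\end{itemize}
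\end{theorem}

We prove the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:chains} contains the inequalities for Markov chains that we need, and Section~\ref{sec:lower} uses them to prove the lower bounds.

\section{TWO FAMILIES OF FAST PFAS}\label{sec:upper}

We modify the protocols of Liu and Halpern so that they work in rounds of increasing precision, an idea also used by Liau et al.\ (2018). Let $d_r=2^{-r}$, $n=\lceil\log_2(4/\eps)\rceil$, and $\lambda=\lceil\log(8n^2K/\eps)\rceil$. Note that $\eps/8<d_n\le\eps/4$.

\subsection{SCREENING AN ARM}

In round $r$, both protocols compare arms with a benchmark $Y$ whose mean we call $\alpha$. In the aspiration-level protocol, $Y$ is the current aspiration level, a constant in $[0,1]$. In the tournament, $Y$ is $2d_r$ plus the reward from a fresh pull of the current favorite.

For $s\le r$, the \emph{stage-$s$ test} of arm $k$ starts a counter at 0. At each step, it pulls arm $k$, getting reward $X$, and samples $Y$. It increments the counter with probability $\frac12+\frac14(X-Y+\frac32d_s)$, and decrements it otherwise. The arm passes if the counter reaches $2\lambda/d_s$ and fails if it reaches $-2\lambda/d_s$. The test \emph{errs} if the arm fails although $\mu_k\ge\alpha-d_s$, or passes although $\mu_k\le\alpha-2d_s$. In either of these cases, the counter moves in the right direction with probability at least $\frac12+d_s/8$. By the gambler's ruin formulas, the test errs with probability at most $e^{-\lambda}$, and it always takes at most $4\lambda^2/d_s^2$ steps in expectation.

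To \emph{screen} arm $k$ in round $r$, we run the tests of stages $1,\ldots,r$ in order. We reject the arm at its first failure, and accept it if it passes them all. If no test errs and $\alpha\ge\mu^*$, then:
\begin{itemize}
\item[(i)] an accepted arm has $\mu_k>\alpha-2d_r$;
\item[(ii)] a rejected arm has $\mu_k<\alpha-d_r$;
\item[(iii)] arm $k$ reaches stage $s$ only if $\Delta_k\le4d_s$.
\end{itemize}

\subsection{THE PROTOCOLS}

The \emph{aspiration-level protocol} starts in round 1 with $\alpha=1$. It scans the arms, screening each in turn. As soon as an arm is accepted, it goes on to the next round, or, in round $n$, plays that arm forever. If all arms are rejected, it lowers $\alpha$ by $d_r$ and scans again. (If $\alpha$ is already 0, it plays arm 1 forever.)

Suppose that no test errs. By (i) and (ii), we have $\mu^*\le\alpha<\mu^*+4d_r$ throughout round $r$. By (ii), a scan can reject every arm only if $\alpha>\mu^*+d_r$, so each round has at most four scans. By (i), the final arm has gap at most $\eps/2$. Until that arm is chosen, a state consists of $r$, $\alpha$ (a multiple of $d_r$), $k$, $s$, and the counter. This gives $O(K\lambda4^n)=O(K\lambda/\eps^2)$ states.

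The \emph{elimination tournament} starts with favorite $\hat k=1$. In each round it makes one scan, screening each arm $k\ne\hat k$ against $\alpha=\mu_{\hat k}+2d_r$. An accepted arm becomes the favorite. After round $n$, it plays the favorite forever.

Suppose that no test errs. We claim that $\Delta_{\hat k}\le2d_r$ throughout round $r$, so that $\alpha\ge\mu^*$. This is clear for $r=1$. By (i), the favorite only improves. By (ii), its gap is at most $d_r=2d_{r+1}$ once $k^*$ has had its turn in round $r$. This proves the claim, and shows that the final arm has gap at most $\eps/2$. Until that arm is chosen, a state consists of $r$, $\hat k$, $k$, $s$, the counter, and one of three values that record whose turn it is and the reward $X$. This gives $O(K^2\lambda2^n)=O(K^2\lambda/\eps)$ states.

\begin{proof}[Proof of the upper bounds]
In either protocol, at most $4n$ scans and $4n^2K$ tests begin before any test has erred. So the probability of an error is at most $\eps/2$. Errors and the final arm therefore contribute at most $\eps N$ to the regret.

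Consider a stage-$s$ test that begins before any error. By (iii) and the bound on $\Delta_{\hat k}$, each of its steps costs at most $6d_s$, so it costs at most $24\lambda^2/d_s$ in expectation. An arm $k\ne k^*$ reaches only stages with $d_s\ge\max(\Delta_k,\eps)/8$. Screening it thus costs $O(\lambda^2/\max(\Delta_k,\eps))$. Screening $k^*$ costs nothing in the aspiration-level protocol. In the tournament it costs $O(\lambda^2/\max(\Delta_{\hat k},\eps))$, because $d_r\ge\max(\Delta_{\hat k},\eps)/8$. Hence each scan costs $O(\lambda^2H_\eps(B))$, and both protocols are $(\eps,O(n\lambda^2))$-fast. Choosing the smaller of the two proves Theorem~\ref{thm:main}(b).

For Theorem~\ref{thm:minimax}, use the tournament with $\eps=\max(\sqrt{K/N},\,CK^2\log N/S)$. It has at most $S$ states, and $H_\eps(B)\le K/\eps$, which gives the bound. If this $\eps$ exceeds $1/64$, the bound is trivial, since the regret is at most $N$.
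\end{proof}

\section{WHAT A MARKOV CHAIN CAN LEARN ABOUT A COIN}\label{sec:chains}

A \emph{coin chain} is a finite absorbing Markov chain with a set $U$ of transient states and a set $E$ of absorbing states, called \emph{exits}. Among the transient states are $m$ \emph{coin states}. At a coin state, the chain tosses a coin with success probability $x=e^\theta/(1+e^\theta)$, and then moves according to a distribution that depends on the state and the outcome. Nothing else depends on $\theta$. A dot denotes a derivative with respect to $\theta$.

Let $P$ be the transition matrix, let $P_U$ be its restriction to $U$, and let $h(q,a)$ be the probability of reaching exit $a$ from $q$. We extend any function $V$ on $E$ to $U$ by $V(q)=\sum_ah(q,a)V(a)$. Differentiating the linear equations for $h$ gives
\begin{equation}\label{eq:perturb}
\sum_a\dot h(q,a)V(a)=\E_q\sum_{t:\,X_t\in U}g(X_t),\qquad\text{where } g(q)=\sum_{q'}\dot P(q,q')V(q'),
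\end{equation}
and $X_0=q,X_1,\ldots$ is the trajectory.

\subsection{THE RANDOM FOREST}

Let every transient state independently choose a successor, as the chain would, with each coin state tossing its own coin. Condition on the event that these choices contain no cycle (a self-loop counts as a cycle). We call the result the \emph{random forest}. Following the choices from $q$ leads to an exit, denoted $\rt(q)$.

The next lemma combines known facts about random forests (Chaiken 1982; Wilson 1996; Fomin 2001). The symmetry in part (b) is Fomin's identity for two paths. We include a short proof.

\begin{lemma}\label{lem:forest}
Let $q,q'\in U$.
\begin{itemize}
\item[(a)] $\Pr(\rt(q)=a)=h(q,a)$.
\item[(b)] For exits $a\ne b$, let $\Gamma(a,b)=h(q,a)h(q',b)-\Pr(\rt(q)=a,\ \rt(q')=b)$. Then
\[
0\le\Gamma(a,b)=\Gamma(b,a)\le\sqrt{h(q,a)h(q,b)h(q',a)h(q',b)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
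Fix $q_1,\ldots,q_r\in U$ and $a_1,\ldots,a_r\in E$. Border the matrix $\mathrm{Id}-P_U$ with the columns $-P(\cdot,a_t)$, the unit rows indexed by the $q_s$, and an $r\times r$ block of zeros. By the Schur complement formula, the determinant is $\det(\mathrm{Id}-P_U)\det[h(q_s,a_t)]$.

A determinant is linear in each row. So this determinant is the expectation of the corresponding determinant for the deterministic transitions given by the unconditioned choices. If the choices contain a cycle, the rows on the cycle sum to zero. If they do not, the determinant is $\det[\mathbf 1\{\rt(q_s)=a_t\}]$. Taking $r=0$ shows that $\det(\mathrm{Id}-P_U)$ is the probability that there is no cycle. Then $r=1$ gives (a), and $r=2$ gives $\Gamma(a,b)=\Gamma(b,a)$.

Now condition on a path from $q$ to $a$ being in the forest. The remaining choices form the random forest of the chain in which the states on that path are also exits. By (a), the conditional probability that $\rt(q')=b$ is the probability of going from $q'$ to $b$ without meeting the path. This is at most $h(q',b)$, so $\Gamma(a,b)\ge0$. Finally, $\Gamma(a,b)\le h(q,a)h(q',b)$ and $\Gamma(b,a)\le h(q,b)h(q',a)$, and we take the geometric mean.
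\end{proof}

Let $Z\in\{0,\ldots,m\}$ be the number of successful tosses in the forest. The probability of a forest is proportional to $e^{\theta Z}$ times a weight that does not depend on $\theta$. So for every fixed function $X$ of the forest,
\begin{equation}\label{eq:score}
\frac{d}{d\theta}\,\E X=\Cov(X,Z).
\end{equation}
Let $I(\theta)=\Var Z$, and let $I^*(\theta)=\sup_{u\ne0}\frac1u\int_\theta^{\theta+u}I$. We can think of $I$ as the total information that the chain has about its coin. Part (a) of the next lemma is in the spirit of Leighton and Rivest (1986).

\begin{lemma}\label{lem:budget}
\leavevmode
\begin{itemize}
\item[(a)] If $\theta$ is random with density at most 1, then $\E I(\theta)\le m$ and $\E\sqrt{I^*(\theta)}\le C\sqrt m$.
\item[(b)] At every $\theta$, if $Y\in[0,1]$ is a fixed function of the forest with $\E Y>0$, then
\[
\Bigl|\frac{d}{d\theta}\log\E Y\Bigr|\le\sqrt{2I^*\log(1/\E Y)}.
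\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:score}, $I$ is the derivative of $\E Z\in[0,m]$, so $\int I\,d\theta\le m$. By the Hardy--Littlewood maximal inequality, the set where $I^*>t$ has measure at most $Cm/t$. These two facts give (a).

For (b), we have $\log\E e^{u(Z-\E Z)}=\int_0^u\int_\theta^{\theta+s}I(t)\,dt\,ds\le I^*u^2/2$. By \eqref{eq:score}, the derivative in question is $\xi=\E[Y(Z-\E Z)]/\E Y$. Jensen's inequality gives
\[
e^{u\xi}\le\E[Ye^{u(Z-\E Z)}]/\E Y\le e^{I^*u^2/2}/\E Y.
\]
Now optimize over $u$.
\end{proof}

\subsection{SHARING STATES AMONG TASKS}

Let $F(q)=\sum_a\dot h(q,a)^2/h(q,a)$ be the Fisher information of the exit reached from $q$. (The sum is over the exits with $h(q,a)>0$, a set that does not depend on $\theta$.) By \eqref{eq:score}, $F(q)\le I$ for every $q$. Many starting states can have $F(q)$ close to $I$, since they can all lead to the same estimator. But then the exit no longer reveals where the chain started.

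To make this precise, consider a set $J$ of tasks. Think of $\omega_j(b)$ as the confidence, on seeing exit $b$, that the task was $j$. The quantity $\kappa_j(q)$ below is large when task $j$ is forgotten after starting from $q$.

\begin{lemma}\label{lem:share}
Let $J$ be a finite set, and let $\omega_j:E\to(0,1]$, for $j\in J$, satisfy $\sum_j\omega_j(b)\le1$ for every exit $b$. Let $\kappa_j(q)=\sum_bh(q,b)/\omega_j(b)$. Then
\[
\sum_{j\in J}\ \max_{q\in U}\frac{F(q)}{\kappa_j(q)}\le2I.
\]
\end{lemma}

Before giving the proof, we note that the lemma holds separately at each $\theta$. The weights and the maximizing states may therefore depend on $\theta$. This is why we never need to assign states to tasks in advance.

\begin{proof}
Let $q_j$ attain the $j$th maximum, write $h_j=h(q_j,\cdot)$ and $\kappa_j=\kappa_j(q_j)$, and let $A$ be the sum to be bounded. Define $f_j(a)=\dot h_j(a)/(\kappa_jh_j(a))$, with $f_j(a)=0$ if $h_j(a)=0$. Hold these functions fixed, and let $X=\sum_jf_j(\rt(q_j))$. By Lemma~\ref{lem:forest}(a) and \eqref{eq:score}, $A=\Cov(X,Z)$. So $A^2\le I\,\Var X$, and it suffices to show that $\Var X\le2A$.

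For $j,j'\in J$, the matrix with entries $\Pr(\rt(q_j)=a,\ \rt(q_{j'})=b)-h_j(a)h_{j'}(b)$ has zero row and column sums. Its off-diagonal entries are $-\Gamma_{jj'}(a,b)$, in the notation of Lemma~\ref{lem:forest}(b), so it is symmetric. Hence
\[
\Cov\bigl(f_j(\rt(q_j)),f_{j'}(\rt(q_{j'}))\bigr)=\frac12\sum_{a\ne b}\Gamma_{jj'}(a,b)\bigl(f_j(a)-f_j(b)\bigr)\bigl(f_{j'}(a)-f_{j'}(b)\bigr).
\]
Sum over $j$ and $j'$, and use the upper bound on $\Gamma$. This gives
\begin{align*}
\Var X&\le\frac12\sum_{a,b}\Bigl(\sum_j\sqrt{h_j(a)h_j(b)}\,|f_j(a)-f_j(b)|\Bigr)^2\\
&\le2\sum_{a,b}\Bigl(\sum_j\sqrt{h_j(a)h_j(b)}\,|f_j(a)|\Bigr)^2\\
&\le2\sum_{a,b}\Bigl(\sum_j\omega_j(b)\Bigr)\sum_jh_j(a)f_j(a)^2\,\frac{h_j(b)}{\omega_j(b)}
\ \le\ 2\sum_j\frac{F(q_j)}{\kappa_j^2}\,\kappa_j\ =\ 2A.
\end{align*}
The second line uses the symmetry between $a$ and $b$, and the third uses the Cauchy--Schwarz inequality.
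\end{proof}

\subsection{USING THE SAME STATES REPEATEDLY}

The last lemma of this section is needed only for Theorem~\ref{thm:minimax}. Suppose that the chain is run $n^2$ times as part of a larger process that ends in a yes-or-no decision. One might expect the decision to contain $n^2$ times as much information as one run. We show that the factor is only about $n$. Here $\nu(q)$ stands for the expected number of runs started at $q$, and $V$ for the conditional probability of a yes.

\begin{lemma}\label{lem:repeat}
Let $n\ge2$ be an integer, let $V:E\to[0,1]$, and let $\nu\ge0$ be a measure on $U$ of total mass at most $n^2$. Suppose that, for all $z\in[0,1]$,
\begin{equation}\label{eq:local}
\ell(z):=\sum_q\nu(q)\sum_ah(q,a)\bigl[(V(a)-z)_+-(V(q)-z)_+\bigr]\le1.
\end{equation}
Then $D=\sum_q\nu(q)\sum_a\dot h(q,a)V(a)$ satisfies $|D|\le C\sqrt{I^*n\log n}$.
\end{lemma}

\begin{proof}
We build a larger chain, with only $O(n)$ new states, in which an absorption probability has derivative $D/16$. Everything that we add is computed at the given $\theta$ and then held fixed.

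\emph{The hubs.} Order the states by $V$. Take the multiples of $1/n$ in $[0,1]$. For each $s=1,\ldots,n$, also take the endpoints of the cell of the grid $n^{-2}\mathbb Z\cap[0,1]$ in which the cumulative $\nu$-mass reaches $sn$, if it does. This gives points $0=z_1<\cdots<z_W=1$ with $W\le3n+1$, which we call \emph{hubs}. Each interval $[z_k,z_{k+1})$ either has length $1/n^2$, or has length at most $1/n$ and mass at most $n$. Let $k(q)$ be the largest $k$ with $z_k\le V(q)$. Then
\[
d_k:=\sum_{q:\,k(q)=k}\nu(q)(V(q)-z_k)\in[0,1].
\]
Add two absorbing hubs, $z_0=-8$ and $z_{W+1}=8$.

\emph{The flows.} For $1\le k\le W$, let $l_k=(8-z_k)/2-\ell(z_k)$ and $r_k=l_k-d_k$. Since $\ell\ge0$ by Jensen's inequality, both numbers lie in $[3/2,4]$. Hub $k$ sends flow $l_k/(z_k-z_{k-1})$ to its left neighbor and flow $r_k/(z_{k+1}-z_k)$ to its right neighbor. It also sends flow $\nu(q)$ to each $q$ with $k(q)=k$. That flow follows the chain to an exit $a$, and is then split between the hubs adjacent to $V(a)$ so that its mean position is $V(a)$.

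Let $f(k,k')$ be the resulting flow from hub $k$ to hub $k'$, and let $w_k=\sum_{k'}f(k,k')\le9n^2$. There is no drift at any hub:
\begin{equation}\label{eq:drift}
\sum_{k'}f(k,k')(z_{k'}-z_k)=r_k-l_k+d_k=0.
\end{equation}
We claim that, for every function $\phi$ on the hubs,
\begin{equation}\label{eq:conserve}
\sum_{k,k'}f(k,k')\bigl(\phi(z_{k'})-\phi(z_k)\bigr)=\tfrac12\phi(-8)+\tfrac12\phi(8)-\phi(0).
\end{equation}
For affine $\phi$, both sides vanish. Now let $\phi(z)=(z-z_s)_+$ with $1\le s\le W$. The hubs $k<s$ contribute the terms of $\ell(z_s)$ with $V(q)<z_s$. At the hubs $k\ge s$, \eqref{eq:drift} lets us replace $\phi$ by $(z_s-z)_+$. These hubs then contribute the remaining terms of $\ell(z_s)$, together with $l_s$. The total is $\ell(z_s)+l_s=(8-z_s)/2$, as required. These functions span all functions on the hubs, so \eqref{eq:conserve} holds.

\emph{The larger chain.} Let hub $k$ choose its successor in proportion to its outgoing flows, and let each old exit move to an adjacent hub as above. Start at $z_1=0$, and let $u$ be the probability of absorption at $8$. Applying \eqref{eq:conserve} to indicator functions shows that $w_k$ is the expected number of visits to hub $k$. By \eqref{eq:drift}, the probability of absorption at 8 from a hub at position $z$ is $(z+8)/16$. Thus $u=1/2$, and differentiating as in \eqref{eq:perturb} gives $\dot u=D/16$.

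By Lemma~\ref{lem:forest}(a), applied to the larger chain, $u=\E Y_1/\E Y_0$, where the expectations are over the forest of the original chain. Here $Y_0$ is the conditional probability that the choices of the hubs and old exits create no cycle. Similarly, $Y_1$ is the conditional probability that they create no cycle and lead from $z_1$ to 8. Both events occur if every hub chooses its right neighbor. Each hub does so with probability at least $1/(48n^2)$, so $Y_0\ge Y_1\ge(48n^2)^{-W}$. Lemma~\ref{lem:budget}(b) now gives $|\dot u|\le\sqrt{2I^*W\log(48n^2)}$.
\end{proof}

\section{THE LOWER BOUNDS}\label{sec:lower}

\subsection{BANDITS WITH TWO CONTENDERS}

A \emph{two-contender} MAB has two arms $i\ne j$ with success probabilities $\mu_i=x$ and $\mu_j=y$ in $[1/4,3/4]$. All other arms have success probability 0, and we call them \emph{bad}. It is convenient to stop the play after each pull with probability $1/T$, so that the expected number of pulls is $T$. We call the expected regret of this game the \emph{stopped regret}.

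\begin{proposition}\label{prop:key}
Let $0<\eps\le1/64$ and $R=8\eps T\ge2K$. Suppose that a PFA with $S$ states has stopped regret at most $2\eps T$ on every two-contender MAB. Then either $S\ge cK^2/\eps$, or both
\begin{equation}\label{eq:two}
S\ge\frac{cK}{\eps^2\sqrt R\,\log R}\qquad\text{and}\qquad S\ge\frac{cK^2}{\eps^2R\log^3K}.
\end{equation}
\end{proposition}

We first explain why this gives the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Every two-contender MAB has $H_\eps(B)\le4K+1/\eps$. Take $T=\rho(4K+1/\eps)/\eps$. Then an $(\eps,\rho)$-fast PFA has stopped regret at most $2\eps T$, and $2K\le R\le40\rho\max(K,1/\eps)$. Since $K^2/(\eps^2\max(K,1/\eps))=S^*$, the result follows from Proposition~\ref{prop:key} and the second inequality in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Let $r$ be the worst-case regret of a PFA over $N$ steps. For $N\ge K$, every strategy has regret at least $c\sqrt{KN}$ on some MAB with 0/1 rewards (Auer et al.\ 2002; see Bubeck and Cesa-Bianchi 2012, Theorem 3.4). So $r\ge c\sqrt{KN}\ge cK$.

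Take $T=N/\log N$. The stopped regret is at most $r+T(1-1/T)^N\le r+1$. Let $R=4(r+K)\le Cr$ and $\eps=R/(8T)$. If $\eps>1/64$, then $r\ge cN/\log N$. Otherwise Proposition~\ref{prop:key} applies, and gives either $R\ge cK^2T/S$ or $R^{5/2}\ge cKT^2/(S\log N)$. This proves the lower bound.

Under the hypothesis of part (a), the minimum in the theorem is $K^2N/S$. For part (b), suppose that $r$ is within a polylogarithmic factor of $\sqrt{KN}$. The lower bound shows that $S$ is at least $\min(K^{3/2}N^{1/2},\,K^{-1/4}N^{3/4})$, up to such a factor. When $N\ge K^7$, the first term is the smaller.
\end{proof}

The rest of this section proves Proposition~\ref{prop:key}.

\subsection{A SENSITIVE DECISION}

Choose $i$ uniformly at random, put the other arms in a uniformly random order, and let $j$ be the first of them. Independently, choose $y$ uniformly in $[3/8,5/8]$, and then choose $x$ uniformly in $[y-8\eps,y+8\eps]$. The density of $x$ is at most 4, so $\theta=\log(x/(1-x))$ has density at most 1. We write $\mathbf E$ for expectation over these choices. Let $Q_k$ be the set of states that play arm $k$, so that $\mathbf E|Q_i|=S/K$.

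Fix the choices for the moment. Every bad pull costs at least $1/4$, so the expected number of bad pulls is at most $R$. The stopped play is a coin chain whose coin states are those in $Q_i$. It has two exits: $\top$, reached if the last arm pulled is $i$, and $\bot$, reached otherwise. Let $V(q)$ be the probability of reaching $\top$ from $q$, and let $v$ be that probability from the start.

The expected number of pulls of $i$ is $Tv$. The regret bound therefore forces $v\ge3/4$ when $x=y+8\eps$, and $v\le1/4$ when $x=y-8\eps$. Hence $\mathbf E[\partial v/\partial x]\ge1/(32\eps)$. Since $x(1-x)\ge3/16$, we get
\begin{equation}\label{eq:sensitive}
\mathbf E|\dot v|\ge\frac1{200\eps}.
\end{equation}
By \eqref{eq:perturb}, $\dot v$ is the expected sum of $g(X_t)$ over the play, and $g$ vanishes outside $Q_i$. We bound $\dot v$ by dividing the pulls of $i$ into groups.

For a set $J$ of arms that contains $j$ but not $i$, the \emph{$J$-chain} is the coin chain obtained by also making every state that plays an arm of $J$ an exit. It depends on $i$, $J$, and $\theta$. Crucially, it depends neither on $y$ nor on which member of $J$ is $j$. If $J$ is chosen independently of $\theta$, then Lemma~\ref{lem:budget}(a) shows that the $J$-chain satisfies
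\begin{equation}\label{eq:budget}
\mathbf E I\le S/K\qquad\text{and}\qquad\mathbf E\sqrt{I^*}\le C\sqrt{S/K}.
\end{equation}

A \emph{$J$-phase} is a stretch of the play that begins at a stopping time, in a transient state of the $J$-chain, and ends on reaching an exit of that chain. Given a sequence of disjoint $J$-phases, let $\nu(q)$ be the expected number that begin at $q$. By \eqref{eq:perturb} and the strong Markov property, their contribution to $\dot v$ is
\begin{equation}\label{eq:phase}
D=\sum_q\nu(q)\sum_a\dot h(q,a)V(a),
\end{equation}
where $h$ is the exit distribution of the $J$-chain.

Let $\sigma^2(q)$ be the variance of $V$ at the exit reached from $q$. Since $V(X_t)$ is a martingale with values in $[0,1]$, we have $\sum_q\nu(q)\sigma^2(q)\le1$. Since $(V(X_t)-z)_+$ is a submartingale with values in $[0,1]$, condition \eqref{eq:local} holds as well.

\subsection{STATES THAT REMEMBER THE RIVAL}

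Let $\bar J$ consist of all arms other than $i$. Call $q\in Q_i$ \emph{private} if the $\bar J$-chain started at $q$ exits in $Q_j$ with probability greater than $1/2$. Given $i$ and $\theta$, a state is private for at most one choice of $j$. So the expected number of private states is at most $S/(K(K-1))$.

Next we bound the effect of a single state $q\in Q_i$, by an argument in the style of Hellman and Cover (1970). Given that the pull at $q$ has reward $o$, let $V_o$ be the probability of reaching $\top$, and let $e_o$ be the probability of never returning to $q$. Then $|V_o-V(q)|\le e_o$, so
\[
|g(q)|=x(1-x)|V_1-V_0|\le x(1-x)(e_0+e_1).
\]
The expected number of visits to $q$ is at most $1/(xe_1+(1-x)e_0)$. Thus any collection of pulls made at $q$ contributes at most 1 to $|\dot v|$. Any collection of pulls made at private states therefore contributes at most $S/(K(K-1))$ to $\mathbf E|\dot v|$.

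If $S/(K(K-1))\ge1/(400\eps)$, the first alternative of the proposition holds. So assume the contrary. By \eqref{eq:sensitive}, whenever we cover all pulls of $i$ at non-private states by disjoint phases, those phases must contribute at least $1/(400\eps)$ to $\mathbf E|\dot v|$. We use two different covers.

In each maximal run of consecutive pulls of $i$, start a $\bar J$-phase at the first state that is not private, if there is one. Call these the \emph{top phases}. Each ends, with probability at least $1/2$, either with the end of the play or at a state that pulls a bad arm. So their expected number is at most $2(R+1)\le4R$.

The top phases are our first cover. Apply Lemma~\ref{lem:repeat} to them with $n=\lceil2\sqrt R\rceil$, and use \eqref{eq:budget}. We get
\[
\frac1{400\eps}\le C\sqrt{\frac SK\sqrt R\,\log R},
\]
which is the first inequality in \eqref{eq:two}.

\subsection{THE COST OF FORGETTING THE RIVAL}

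The second inequality takes into account how long it takes to find $j$ again. Let $L=\lceil\log_2(K-1)\rceil$. For $\ell<L$, let $J_\ell$ consist of the first $2^\ell$ arms in the random order, and let $J_L=\bar J$. Thus $\{j\}=J_0\subset J_1\subset\cdots\subset J_L$.

An \emph{excursion} is a maximal run of consecutive pulls of arms other than $j$. The \emph{level} of a pull of $i$ is the largest $\ell$ such that no arm of $J_\ell$ has been pulled earlier in the same excursion. We define at most one phase of each level in each excursion.
\begin{itemize}
\item Let $\ell<L$. Suppose that the excursion's first pull of an arm in $J_{\ell+1}$ is of an arm outside $J_\ell$. Then we start a $J_\ell$-phase right after that pull, unless the play is then already at an exit of the $J_\ell$-chain. The pulls of $i$ in this phase are exactly the excursion's pulls of level $\ell$.
\item The pulls of level $L$ form the run of pulls of $i$ that opens the excursion. We use the top phase of that run, if it has one. The other pulls in the run are made at private states.
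\end{itemize}
This is our second cover. Let $\nu_\ell$ and $D_\ell$ be the quantities in \eqref{eq:phase} for the phases of level $\ell$. Then
\begin{equation}\label{eq:levels}
\frac1{400\eps}\le\sum_{\ell=0}^L\mathbf E|D_\ell|.
\end{equation}

Fix $\ell$, and write $J=J_\ell$. We apply Lemma~\ref{lem:share} to the $J$-chain, with one task for each arm $k\in J$ that could be the rival. To define the weights, consider the stopped play on the MAB in which $\mu_i=x$ and all other arms, including $j$, have success probability 0. List the arms of $J$ in the order in which they are first pulled, followed by those never pulled, in order of index. Let $\pi_k$ be the position of $k$ in this list. With $\Lambda=1+\log K$, define
\[
\omega_k(b)=\E_b[1/\pi_k]/\Lambda,
\]
where $\E_b$ refers to this play started at $b$. (From $\top$ or $\bot$, no arm is pulled.)

We have $\sum_{k\in J}1/\pi_k\le\Lambda$, so the weights satisfy the hypothesis of the lemma. No arm of $J$ is pulled before the $J$-chain exits. So Jensen's inequality gives $\kappa_k(q)\le\Lambda\,\E_q\pi_k$.

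Let $\beta_k=\max_qF(q)/\kappa_k(q)$. These numbers depend only on $i$, $J$, and $\theta$, and given those, $j$ is uniform on $J$. By Lemma~\ref{lem:share} and \eqref{eq:budget},
\begin{equation}\label{eq:beta}
\mathbf E\beta_j\le\frac{2S}{K|J|}.
\end{equation}

We now charge the forgetting to bad pulls. Let $\Phi=\sum_q\nu_\ell(q)\kappa_j(q)$. The position $\pi_j$ is at most 1 plus the number of pulls of $J\setminus\{j\}$ that precede the first pull of $j$. If $j$ is never pulled, it is at most $|J|$. Until $j$ is pulled, the play used to define $\pi_j$ has the same distribution as the actual play. Each excursion has at most one phase of level $\ell$, and the play ends in at most one excursion. Therefore
\[
\Phi/\Lambda\le\E[\text{number of phases of level }\ell]+\E[\text{number of pulls of }J\setminus\{j\}]+|J|.
\]

For $\ell=L$, the right-hand side is at most $2(R+1)+R+K-1\le4R$. For $\ell<L$, each phase is preceded by its own pull of an arm in $J_{\ell+1}\setminus J_\ell$. So the first two terms add up to at most the expected number of pulls of $J_{\ell+1}\setminus\{j\}$. Given $i$, $j$, $x$, and $y$, the play does not depend on the order of the bad arms. Each bad arm belongs to $J_{\ell+1}$ with probability
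\[
\frac{|J_{\ell+1}|-1}{K-2}\le\frac{2|J|}{K-1}.
\]
Since $R\ge2K$, in both cases we get
\begin{equation}\label{eq:Phi}
\mathbf E\Phi\le\frac{4\Lambda R|J|}{K-1}.
\end{equation}

Finally, $\sum_a\dot h(q,a)=0$, so the Cauchy--Schwarz inequality gives $|\sum_a\dot h(q,a)V(a)|\le\sigma(q)\sqrt{F(q)}$. Applying it once more,
\[
|D_\ell|\le\Bigl(\sum_q\nu_\ell(q)\sigma^2(q)\Bigr)^{1/2}\Bigl(\sum_q\nu_\ell(q)F(q)\Bigr)^{1/2}\le\sqrt{\beta_j\Phi}.
\]
When we combine \eqref{eq:beta} and \eqref{eq:Phi}, the factors $|J|$ cancel:
\[
\mathbf E|D_\ell|\le\sqrt{\mathbf E\beta_j\cdot\mathbf E\Phi}\le\sqrt{\frac{8\Lambda RS}{K(K-1)}}.
\]
Both $L+1$ and $\Lambda$ are $O(\log K)$. Substituting into \eqref{eq:levels} gives the second inequality in \eqref{eq:two}. This completes the proof of Proposition~\ref{prop:key}. \qed

\section{DISCUSSION}

We have shown that the two protocols of Liu and Halpern, once they are made to refine their precision gradually, together make nearly optimal use of memory among PFAs that learn quickly. The two terms of the bound correspond to two familiar ways of making a choice. An agent with few options should keep a favorite and compare the alternatives with it directly. An agent with many options should keep a standard and ask whether each alternative meets it. The crossover comes when the number of options is about the number of levels of quality that she cares to distinguish.

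This supports the view that satisficing can be a rational response to limited memory. It also shows that memory alone does not account for it. A patient agent can do almost as well in the limit with far fewer states and no aspiration level. The extra states pay for learning quickly. Our theorems do not say that every nearly optimal PFA must show the particular biases that Liu and Halpern identified, and we do not know whether that is true.

Several other questions remain. We have not tried to optimize the logarithmic factors. Theorem~\ref{thm:minimax} does not determine the worst-case regret when $S<K^{8/3}N^{1/3}$. Finally, when the action function is random, our bounds count pairs consisting of a state and an arm that it may play. It would be interesting to know whether they continue to hold if only the states are counted.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
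\setlength{\parskip}{4pt}

Agarwal, A., S. Khanna, and P. Patil (2022). A sharp memory-regret trade-off for multi-pass streaming bandits. In \emph{Proc.\ 35th Conference on Learning Theory}. arXiv:2205.00984.

Auer, P., N. Cesa-Bianchi, and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning 47}, 235--256.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing 32}(1), 48--77.

Berg, T., O. Ordentlich, and O. Shayevitz (2023). Statistical inference with limited memory: a survey. arXiv:2312.15225.

Bubeck, S. and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning 5}(1), 1--122.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM Journal on Algebraic and Discrete Methods 3}(3), 319--329.

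Cover, T. M. and M. E. Hellman (1970). The two-armed-bandit problem with time-invariant finite memory. \emph{IEEE Transactions on Information Theory 16}(2), 185--195.

Fomin, S. (2001). Loop-erased walks and total positivity. \emph{Transactions of the American Mathematical Society 353}(9), 3563--3583.

Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. \emph{Annals of Mathematical Statistics 41}(3), 765--782.

Huang, R., Z. Lyu, X. Zhu, and Z. Huang (2026). Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics 6}(1), 4--22.

Leighton, F. T. and R. L. Rivest (1986). Estimating a probability using finite memory. \emph{IEEE Transactions on Information Theory 32}(6), 733--742.

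Liau, D., E. Price, Z. Song, and G. Yang (2018). Stochastic multi-armed bandits in constant space. In \emph{Proc.\ 21st International Conference on Artificial Intelligence and Statistics}. arXiv:1712.09007.

Liu, X. and J. Y. Halpern (2020). Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. In \emph{Proc.\ 36th Conference on Uncertainty in Artificial Intelligence}, pp.\ 1298--1307.

Robbins, H. (1956). A sequential decision problem with a finite memory. \emph{Proceedings of the National Academy of Sciences 42}(12), 920--923.

Simon, H. A. (1956). Rational choice and the structure of the environment. \emph{Psychological Review 63}(2), 129--138.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. In \emph{Proc.\ 28th ACM Symposium on Theory of Computing}, pp.\ 296--303.

\endgroup
\end{document}
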